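\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Tdim}{\operatorname{Tdim}}
\newcommand{\LD}{\operatorname{LD}}
\newcommand{\Tot}{\operatorname{Tot}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\PCA}{\Pi^1_1\text{-}\mathsf{CA}_0}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

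\title{From Undecidability of Codes to Undecidability of Classes:\\
Learnability That No Representation Makes Provable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caro showed that a formal system can fail to prove that a learnable function class is learnable. The class in that result is $\{0\}$, and all the difficulty lies in the program describing it. We ask whether a better program always exists.

For PAC classification and uniform online learning, it does. For teaching and universal online learning, it does not. Given a sound formal system, we construct a class of thresholds that is teachable with two examples and learnable online with finitely many mistakes, such that the system proves neither fact about any program for the class.

We then determine what can still be proved. A teachable class of finite Littlestone dimension always has a program with a provable teaching bound equal to the product of its teaching dimension and its VC-dimension, and this is optimal for all values of the two parameters. A class embeds, by an arbitrary feature map, into a provably universally online learnable class exactly when its ordinal Littlestone dimension is below the proof-theoretic ordinal of the system. As an application, the minor-closed properties of planar graphs have ordinal Littlestone dimension exactly $\psi_0(\Omega_\omega)$. They are learnable, but $\PCA$ cannot prove this under any representation.
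\end{abstract}

\section{Introduction}

Suppose that a function class is learnable, but that our axioms do not prove it. Is the class to blame, or only the way in which we have described it?

Caro \cite{Car21} studied four learning models: PAC binary classification, uniform online learning, teaching, and universal online learning. For every consistent, recursively enumerable and sufficiently expressive formal system $F$, that work gives a program describing a class that is learnable in all four models, although $F$ cannot prove this. The program searches for a contradiction in $F$, finds none, and so describes the class $\{0\}$. Under its usual description, the same class is obviously learnable. Caro points out this dependence on the representation.

We therefore ask: ``Does every learnable computable class have \emph{some} program under which its learnability can be proved?'' A positive answer means that incompleteness costs us no classes. We could then restrict ourselves to programs that come with a proof and still express every learnable class. A negative answer means that there are learnable classes whose learnability no reprogramming makes provable.

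Both answers occur, and they separate the four models. Where the answer is negative, we also measure the gap between truth and provability. It is governed by complexity measures that learning theory already uses.

\subsection{Overview of the Results}

Call a class \emph{certifiable} in a learning model if $F$ proves its learnability for at least one program describing it. Table~\ref{Tab} summarizes our results for sound $F$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|l}
Model & Learnable $\Rightarrow$ certifiable? & What a good representation achieves\\ \hline
PAC & yes & the true bound on $\VC$\\
Uniform online & yes & the true bound on $\Ldim$\\
Teaching & no & the bound $\Tdim\cdot\VC$, if $\Ldim<\infty$\\
Universal online & no & an embedding into a certifiable class, iff $\LD<|F|$
\end{tabular}
\caption{Here $\LD$ is the ordinal Littlestone dimension and $|F|$ the proof-theoretic ordinal of $F$.}
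\label{Tab}
\end{table}

The first two rows follow from a simple truncation (Theorem~\ref{ThmTruncation}). The negative answers come from a single class $\cK_F$ of thresholds (Theorem~\ref{ThmMain}). It has VC-dimension $1$, teaching dimension $2$ and ordinal Littlestone dimension $\omega$, and it has a computable online learner. A variant remains uncertifiable after any renaming of the instances, computable or not (Corollary~\ref{CrlRenaming}). We also identify the exact hypothesis: such classes exist if and only if $F$ proves no false $\Sigma^0_2$ sentence.

For teaching, there is an intermediate regime. If the Littlestone dimension is finite, then teachability is certifiable, but the true teaching dimension need not be provable. Among such classes with teaching dimension $d$ and VC-dimension $v$, the worst value of the best provable bound is exactly $dv$ (Theorem~\ref{ThmProduct}). This value is the same for Peano arithmetic as for any stronger sound system. The upper bound rests on a compactness lemma for teaching sets.

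For universal online learning, the strength of $F$ becomes visible when we allow the most liberal change of representation. We may apply an arbitrary feature map to the instances and then enlarge the class. A certifiable class can be reached in this way if and only if $\LD<|F|$ (Theorem~\ref{ThmOrdinal}). This yields an example defined without any reference to logic: the minor-closed properties of planar graphs lie exactly on the boundary for $\PCA$, the strongest of the five standard systems of reverse mathematics (Theorem~\ref{ThmMinors}).

\subsection{Related Work}

The closest work is \cite{Car21}, whose learning models and notion of a computable class we adopt. The complexity of deciding finiteness of the VC-dimension from a program was determined in \cite{Sch99,Cal15}, and \cite{Ste22} proved a Rice-type theorem for general notions of learnability. These results show that some programs cannot be analyzed. They leave open whether another program for the same class can be.

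Set-theoretic independence results for learning, from \cite{BHM19} to the recent \cite{BMM26}, concern uncountable domains and other learning models. Our domains are countable. \cite{KS25} exhibited effectively presented classes that are universally online learnable but have no computable learner. That obstruction differs from ours, since $\cK_F$ does have a computable learner.

The idea of asking for independence under every representation comes from complexity theory \cite{Har85,KOR87}. It was developed there for $\Pi^0_2$ assertions, such as the infinitude of a language. Our lower bounds persist when true $\Pi^0_2$ sentences are added as axioms. Their logical ingredient, Lemma~\ref{LmmBeta}, is a standard diagonalization in the spirit of the unboundedness theorems of \cite{KL68}. The proof of our compactness lemma uses the familiar behavior of indiscernible sequences in stability theory \cite{She90}.

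The ordinal Littlestone dimension is due to \cite{BHM21}. For inductive inference from positive data, \cite{dBY10} connected ordinal mind change bounds with well-quasi-orders and proof theory. One direction of Theorem~\ref{ThmOrdinal} is a standard argument of ordinal analysis. The other uses a universal class inspired by the classification of countable compact spaces \cite{MS20}. Our application to graphs builds on the metamathematics of the graph minor theorem \cite{Sim85,FRS87,KR19}. To our knowledge, provability of learnability under all representations has not been studied before in the four models considered here.

\subsection{Structure of the Paper}

Section~\ref{SctPrelim} fixes the definitions. Section~\ref{SctRemovable} shows when undecidability can be removed by reprogramming, and Section~\ref{SctIntrinsic} constructs classes for which it cannot. Sections~\ref{SctTeaching} and~\ref{SctOnline} give the exact results for teaching and for universal online learning. Section~\ref{SctConclusion} lists open questions. Two routine proofs are deferred to Appendix~\ref{AppProofs}, and Appendix~\ref{AppLogic} states the results from logic and graph theory that we use.

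\section{Preliminaries}\label{SctPrelim}

\subsection{Learning Models and Complexity Measures}

We consider nonempty classes $\cG\subseteq\{0,1\}^{\IN}$. Other countable domains are identified with $\IN$ by standard codings, and functions are identified with their supports. We write $\cG_{x,b}=\{g\in\cG\mid g(x)=b\}$.

A finite set $Z$ is \emph{shattered} if $\cG|_Z=\{0,1\}^Z$, and $\VC(\cG)$ is the supremum of the sizes of shattered sets \cite{VC71}. A set $Z$ is a \emph{teaching set} for $g\in\cG$ if no other member of $\cG$ agrees with $g$ on $Z$. The \emph{teaching dimension} $\Tdim(\cG)$ is the supremum over $g\in\cG$ of the least size of a teaching set for $g$ \cite{GK95}.

Consider points $x_z$ indexed by the binary strings $z$ of length less than $d\leq\infty$. A function $g$ \emph{realizes the path} $z_1\dots z_k$ if $g(x_{z_1\dots z_{j-1}})=z_j$ for $1\leq j\leq k$. The points form a \emph{Littlestone tree} of depth $d$ if every finite path of length at most $d$ is realized in $\cG$. The supremum of the finite depths is $\Ldim(\cG)$ \cite{Lit88}.

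As in \cite{Car21}, we express learnability through its combinatorial characterizations. A class is \emph{PAC learnable} if $\VC<\infty$, \emph{uniformly online learnable} if $\Ldim<\infty$, and \emph{teachable} if $\Tdim<\infty$. It is \emph{universally online learnable} if it has no infinite Littlestone tree. This last condition holds iff some learner makes finitely many mistakes against every adversary whose labels remain consistent with the class \cite{BHM21}.

\begin{definition}[Ordinal Littlestone dimension \cite{BHM21}]
We have $\LD(\cG)\geq0$ iff $\cG\neq\emptyset$, and $\LD(\emptyset)=-1$. We have $\LD(\cG)\geq\alpha+1$ iff there is an $x$ with $\LD(\cG_{x,0})\geq\alpha$ and $\LD(\cG_{x,1})\geq\alpha$. For limit $\lambda$, we have $\LD(\cG)\geq\lambda$ iff $\LD(\cG)\geq\alpha$ for all $\alpha<\lambda$. The value $\LD(\cG)$ is the largest such ordinal, or $\infty$ if there is no largest one.
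\end{definition}

The value $\infty$ occurs iff there is an infinite Littlestone tree, and $\LD=\Ldim$ if either is finite.

We say that $\cG$ \emph{embeds} into $\mathcal{H}$ if there is a \emph{feature map} $\phi:\IN\to\IN$ with $\cG\subseteq\mathcal{H}\circ\phi:=\{h\circ\phi\mid h\in\mathcal{H}\}$. In that case $\phi$ maps Littlestone trees of $\cG$ to Littlestone trees of $\mathcal{H}$, and induction gives $\LD(\cG)\leq\LD(\mathcal{H})$.

\subsection{Codes, Formal Systems, and Certifiability}

Let $G_e:\IN^2\to\{0,1\}$ be the partial function computed by program $e$, and let $\Tot(e)$ be the $\Pi^0_2$ sentence saying that it is total. If it is, we call $e$ a \emph{code} of the class $\cC_e=\{G_e(m,\cdot)\mid m\in\IN\}$, and we call the functions $G_e(m,\cdot)$ its \emph{rows}. A class is \emph{computable} if it has a code.

Throughout, $F$ is a recursively enumerable (r.e.) theory in the language of second-order arithmetic that contains $\ACA$. The latter is the conservative extension of Peano arithmetic that can speak about infinite objects, such as infinite Littlestone trees \cite{Sim09}. ZFC is covered by taking its consequences in this language. We call $F$ \emph{$\Sigma^0_2$-sound} or \emph{$\Pi^1_1$-sound} if all its theorems of that form are true. The second property implies the first.

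\begin{definition}
Fix one of the four models. A code $e$ is \emph{certified} if $F+\Tot(e)$ proves that $\cC_e$ is learnable. A class is \emph{certifiable} if it has a certified code. A learnable computable class that is not certifiable is \emph{intrinsically undecidable}.
\end{definition}

Granting $\Tot(e)$ strengthens our negative results, since they cannot be attributed to a difficulty in proving termination. Our positive results do not exploit it. Whenever we turn a code $e$ into a certified code $e'$, the system $\ACA$ proves $\Tot(e)\leftrightarrow\Tot(e')$.

\section{Removable Undecidability}\label{SctRemovable}

\subsection{PAC Binary Classification and Uniform Online Learning}

A violation of a bound on $\VC$ or $\Ldim$ is visible in finitely many values of $G_e$. A program can therefore enforce such a bound on itself.

\begin{theorem}\label{ThmTruncation}
Let $\cG$ be computable with $\VC(\cG)\leq v$ and $\Ldim(\cG)\leq\ell$, where $v,\ell\in\IN\cup\{\infty\}$. Then $\cG$ has a code $e'$ such that $\ACA+\Tot(e')$ proves both bounds for $\cC_{e'}$. In particular, no class is intrinsically undecidable for PAC learning or uniform online learning.
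\end{theorem}
\begin{proof}
Let $e$ be a code of $\cG$. Call $s$ \emph{safe} if the matrix $(G_e(m,n))_{m,n\leq s}$ obeys both bounds. The safe numbers form an initial segment containing $0$. On input $(m,n)$, the program $e'$ evaluates $G_e$ on $\{0,\dots,\max(m,n)\}^2$, finds the largest safe $s\leq\max(m,n)$, and outputs $G_e(\min(m,s),\min(n,s))$. Since all numbers are in fact safe, $e'$ is a code of $\cG$.

Now reason in $\ACA+\Tot(e')$. If all numbers are safe, then $\cC_{e'}=\cC_e$ obeys the bounds. Otherwise there is a largest safe $s_0$, and $G_{e'}(m,n)=G_e(\min(m,s_0),\min(n,s_0))$ for all $m,n$. This is a matrix obeying the bounds with some rows and columns repeated, which changes neither dimension.
\end{proof}

\subsection{Building Axioms into a Code}

For a code $e$ and an r.e.\ set $W$, define a program $e[W]$ as follows. On input $(\langle m,s\rangle,n)$, it evaluates $G_e(m,n)$ and $G_e(0,n)$. It outputs the first value if $m$ enters $W$ within $s$ steps, and the second otherwise. Provably, $\cC_{e[W]}$ consists of the rows of $e$ with index in $W\cup\{0\}$.

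For a $\Pi^0_2$ sentence $\theta=\forall k\,\exists t\,\rho(k,t)$, let $W_\theta$ be the r.e.\ set $\{m\mid\forall k\leq m\ \exists t\,\rho(k,t)\}$. Then $\ACA$ proves that $W_\theta=\IN$ if $\theta$ holds and that $W_\theta$ is finite otherwise.

\begin{lemma}\label{LmmAxioms}
In any of the four models, let $e$ be a code and $\theta$ a true $\Pi^0_2$ sentence. If $F+\theta+\Tot(e)$ proves that $\cC_e$ is learnable, then $\cC_e$ is certifiable.
\end{lemma}
\begin{proof}
As $\theta$ is true, $e'=e[W_\theta]$ is a code of $\cC_e$. Reason in $F+\Tot(e')$. If $\theta$ holds, then $\cC_{e'}=\cC_e$ is learnable by assumption. If $\theta$ fails, then $\cC_{e'}$ is finite, and so it is learnable in all four models.
\end{proof}

\begin{corollary}\label{CrlUnsound}
If $F$ is not $\Sigma^0_2$-sound, then every computable class is certifiable in every model.
\end{corollary}
\begin{proof}
There is a true $\Pi^0_2$ sentence $\theta$ for which $F+\theta$ is inconsistent. Apply Lemma~\ref{LmmAxioms}.
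\end{proof}

For universal online learning, Lemma~\ref{LmmAxioms} captures everything that reprogramming can achieve.

\begin{proposition}\label{PrpPiTwo}
For universal online learning and a code $e$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cC_e$ is certifiable.
\item $\cC_e$ embeds into a certifiable class by a computable feature map.
\item For some true $\Pi^0_2$ sentence $\theta$, the theory $F+\theta+\Tot(e)$ proves that $\cC_e$ is learnable.
\end{enumerate}
\end{proposition}
\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial, and (c)$\Rightarrow$(a) is Lemma~\ref{LmmAxioms}. Assume that $\cC_e\subseteq\cC_{e'}\circ\phi$ with $e'$ certified and $\phi$ computable. Let $\theta$ say that $G_{e'}$ and $\phi$ are total and that
\[
\forall m,N\ \exists m'\ \forall n\leq N:\quad G_e(m,n)=G_{e'}(m',\phi(n)).
\]
This is a true $\Pi^0_2$ sentence. It implies that $\phi$ maps any infinite Littlestone tree of $\cC_e$ to one of $\cC_{e'}$. This gives (c).
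\end{proof}

\section{Intrinsic Undecidability}\label{SctIntrinsic}

\subsection{A Function That Is Not Provably Finite}

By Lemma~\ref{LmmAxioms}, a reduction from the consistency of $F$ cannot give intrinsic undecidability. We need a statement that does not follow from any true $\Pi^0_2$ sentence.

A $\Sigma^0_1$ formula $V(i,k)$ has \emph{sections} $V(i)=\{k\mid V(i,k)\}$. Let $V_0,V_1,\dots$ be a computable list of all such formulas for which $F$ proves ``every section is finite.''

\begin{definition}
For $i\in\IN$, let
\[
\beta_F(i):=1+\sup\Bigl(\{i\}\cup\bigcup_{j\leq i}V_j(i)\Bigr)\in\IN\cup\{\infty\}.
\]
\end{definition}

The relation $k\leq\beta_F(i)$ is r.e. We always express it by the $\Sigma^0_1$ formula that this definition provides.

\begin{lemma}\label{LmmBeta}
Let $F$ be $\Sigma^0_2$-sound. Then $\beta_F$ is finite everywhere, but there is no true $\Pi^0_2$ sentence $\theta$ such that $F+\theta$ proves this.
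\end{lemma}
\begin{proof}
For all $i$ and $j$, the statement ``$V_j(i)$ is finite'' is a $\Sigma^0_2$ theorem of $F$, hence true. So $\beta_F(i)<\infty$.

Suppose that $F+\theta$ proves that $\beta_F$ is finite everywhere. Consider the formula ``$k\leq\beta_F(i)$ and $k\in W_\theta$.'' Distinguishing whether $\theta$ holds, $F$ proves that all its sections are finite. So it is $V_j$ for some $j$. Since $\theta$ is true, $\beta_F(j)\in V_j(j)$. This gives the contradiction $\beta_F(j)\geq1+\beta_F(j)$.
\end{proof}

\subsection{A Class of Thresholds}

Let $\ID$ be the set of nonnegative dyadic rationals. For $t\in\ID$, define $f_t:\ID\to\{0,1\}$ by $f_t(x)=1$ iff $x\geq t$. Our class allows $\beta_F(i)$ bits of precision for thresholds in $[i,i+1]$.

\begin{definition}
Let $\cK_F:=\{f_t\mid t\in T_F\}$, where
\[
T_F:=\{\,i+j2^{-k}\mid i,j,k\in\IN,\ k\leq\beta_F(i),\ j\leq2^k\,\}.
\]
\end{definition}

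The set $T_F$ is r.e. Hence $\cK_F$ has a primitive recursive code $e_F$, whose row $\langle t,s\rangle$ is $f_t$ if $t$ enters $T_F$ within $s$ steps and $f_0$ otherwise.

\begin{proposition}\label{PrpParameters}
If $F$ is $\Sigma^0_2$-sound, then $\VC(\cK_F)=1$, $\Tdim(\cK_F)=2$ and $\LD(\cK_F)=\omega$. Moreover, $\cK_F$ has a computable universal online learner.
\end{proposition}
\begin{proof}
The class is a nontrivial chain, so its VC-dimension is $1$. Every bounded subset of $T_F$ is finite. Hence each $t>0$ in $T_F$ has a predecessor $t^-$, and $\{t^-,t\}$ is a teaching set for $f_t$. No single point separates $f_t$ from both of its neighbors. The set $\{0\}$ is a teaching set for $f_0$.

Binary search in $[i,i+1]$ gives a Littlestone tree of depth $\beta_F(i)>i$, so $\LD(\cK_F)\geq\omega$. For every $x$ the class $(\cK_F)_{x,1}$ is finite, so $\LD(\cK_F)\leq\omega$.

The learner predicts $0$ until it sees a positive label. From then on it uses the first threshold in the enumeration of $T_F$ that is consistent with the data. Each further mistake eliminates one of finitely many candidates.
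\end{proof}

\begin{theorem}\label{ThmMain}
If $F$ is $\Sigma^0_2$-sound, then $\cK_F$ is intrinsically undecidable both for teaching and for universal online learning. In the latter model, it does not even embed into a certifiable class by a computable feature map.
\end{theorem}
\begin{proof}
\emph{Universal online learning.} The system $\ACA$ proves that if $\beta_F(i)=\infty$, then $T_F\supseteq\ID\cap[i,i+1]$. In that case, binary search gives an infinite Littlestone tree of $\cC_{e_F}$. Indeed, start with the interval $(i,i+1]$. At an interval $(a,b]$, query the midpoint $c$, and continue with $(a,c]$ on label $1$ and with $(c,b]$ on label $0$. A path ending at $(a,b]$ is realized by $f_b$.

So any extension of $F$ that proves the learnability of $\cC_{e_F}$ proves that $\beta_F$ is finite everywhere. By Lemma~\ref{LmmBeta}, condition (c) of Proposition~\ref{PrpPiTwo} fails. Hence (a) and (b) fail as well.

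\emph{Teaching.} Suppose that $e$ is a certified code of $\cK_F$. Let $\theta$ be the conjunction of the following true $\Pi^0_2$ statements:
\begin{enumerate}[(i)]
\item $G_e$ is total, and every row is nondecreasing on $\ID$.
\item For every $t\in T_F$ and every finite $Z\subseteq\ID$, some row agrees with $f_t$ on $Z$.
\end{enumerate}
Reason in $F+\theta$, and assume that $\beta_F(i)=\infty$. By (ii), some row $g$ has $g(i)=0$ and $g(i+1)=1$. As $\cC_e$ is teachable, $g$ has a finite teaching set $Z$, and we may assume that $i,i+1\in Z$. By (i), there are consecutive elements $a<b$ of $Z\cap[i,i+1]$ such that $g=f_b$ on $Z$. Put $c=(a+b)/2$. Both $b$ and $c$ lie in $T_F$, and the functions $f_b$ and $f_c$ agree on $Z$ but differ at $c$. Applying (ii) to $Z\cup\{c\}$, we find two different rows that agree with $g$ on $Z$. This is a contradiction.

Thus $F+\theta$ proves that $\beta_F$ is finite everywhere, contrary to Lemma~\ref{LmmBeta}.
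\end{proof}

The value $\LD=\omega$ is the smallest possible, by Theorem~\ref{ThmTruncation}. Combining Theorem~\ref{ThmMain} with Corollary~\ref{CrlUnsound}, we see that the assumption on $F$ cannot be weakened either.

\begin{corollary}
For teaching, and likewise for universal online learning, an intrinsically undecidable class exists if and only if $F$ is $\Sigma^0_2$-sound.
\end{corollary}

The names of the instances could also be regarded as part of the representation. A small modification removes this dependence too. View $\cK_F$ as a family of subsets of $\IN$, add a point $*$ to the domain, and set
\[
\cK_F^+:=\{g\cup\{*\}\mid g\in\cK_F\}\cup\{\{n,n+1\}\mid n\in\IN\}.
\]

\begin{corollary}\label{CrlRenaming}
Let $F$ be $\Sigma^0_2$-sound. The computable class $\cK_F^+$ is teachable and universally online learnable. No class obtained from it by a bijective renaming of the instances, computable or not, is certifiable in either model.
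\end{corollary}
\begin{proof}
The added pairs force any renaming that yields a computable class to be computable. See Appendix~\ref{AppProofs} for details.
\end{proof}

\section{Provability in Teacher-Learner Interactions}\label{SctTeaching}

We now ask how many examples a teacher needs if the bound has to come with a proof.

\begin{definition}
The \emph{provable teaching dimension} $\Tdim_F(\cG)$ of a computable class $\cG$ is the least $k$ such that $F+\Tot(e)$ proves $\Tdim(\cC_e)\leq k$ for some code $e$ of $\cG$. It is $\infty$ if there is no such $k$.
\end{definition}

If $F$ is $\Sigma^0_2$-sound, then $\Tdim_F\geq\Tdim$. This is because ``if $\Tot(e)$, then row $m$ has a teaching set of size at most $k$'' is a $\Sigma^0_2$ statement for each $m$.

\begin{theorem}\label{ThmProduct}
\begin{enumerate}[(a)]
\item Every computable teachable class $\cG$ of finite Littlestone dimension satisfies
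\[
\Tdim_F(\cG)\leq\Tdim(\cG)\cdot\VC(\cG).
\]
\item Let $F$ be $\Sigma^0_2$-sound. For all $d,v\geq1$, there is a computable class of finite Littlestone dimension with $\Tdim=d$, $\VC=v$ and $\Tdim_F=dv$.
\end{enumerate}
\end{theorem}

The Littlestone dimension does not appear in the bound. Its finiteness is nevertheless needed, since $\cK_F$ has $\Tdim\cdot\VC=2$ and $\Tdim_F=\infty$.

\subsection{The Upper Bound}

A program can check that finitely many distinct functions have small teaching sets, but functions added later may destroy these sets. The following lemma limits the loss.

\begin{lemma}[Compactness for teaching sets]\label{LmmCompact}
Let $\cG$ be countable with $\VC(\cG)\leq v$ and $\Ldim(\cG)\leq\ell$, where $v,\ell\in\IN$. Suppose that $g\in\cG$ has a teaching set of size at most $d$ in every finite subclass containing $g$. Then $g$ has a teaching set of size at most $dv$ in $\cG$. For fixed $d,v,\ell$, this is provable in $\ACA$.
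\end{lemma}
\begin{proof}
We may assume that $\cG\neq\{g\}$. Replace each $h\in\cG$ by $\{x\mid h(x)\neq g(x)\}$. This preserves both dimensions. Now $g=\emptyset$, and a teaching set for $g$ is a set that meets every nonempty member of $\cG$.

Any finitely many nonempty members can be colored with $d$ colors so that the members of each color have a common point. By K\H{o}nig's lemma, all nonempty members can be colored with $d$ colors so that any finitely many of the same color have a common point. Let $\mathcal{A}$ be a nonempty color class. It suffices to find at most $v$ points that together meet every member of $\mathcal{A}$. Suppose that there are no such points.

List $\mathcal{A}$ as an infinite sequence, with repetitions if necessary, and let $x_j$ be a common point of its first $j$ terms. Each $h\in\mathcal{A}$ contains $x_j$ for all but finitely many $j$. Put $t=2^{\ell+1}$. By Ramsey's theorem, we may pass to a subsequence of $(x_j)$ such that, for each $n\leq\max(2t,v+1)$, the set
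\[
P_n=\{(h(x_{j_1}),\dots,h(x_{j_n}))\mid h\in\mathcal{A}\}
\]
is the same for all $j_1<\dots<j_n$.

We claim that each $h\in\mathcal{A}$ omits $x_j$ for fewer than $t$ indices $j$. Otherwise $0^t1^t\in P_{2t}$, and hence $0^a1^{t-a}\in P_t$ for all $0\leq a\leq t$. All these patterns then occur on $x_1,\dots,x_t$. Binary search among them gives a Littlestone tree of depth $\ell+1$, which is impossible.

Now let $B$ be a proper subset of $\{1,\dots,v+1\}$. As $|B|\leq v$, some $h\in\mathcal{A}$ omits all the points $x_{bt}$ with $b\in B$. Put $j_b=bt$ for $b\in B$. For $b\notin B$, the claim provides $j_b\in[bt,(b+1)t)$ with $x_{j_b}\in h$. Thus $P_{v+1}$ contains the string whose zeros are exactly at $B$. So on $x_1,\dots,x_{v+1}$ the family $\mathcal{A}$ realizes every nonzero pattern, and $g$ realizes the zero pattern. This contradicts $\VC(\cG)\leq v$.

The proof uses only arithmetical comprehension, K\H{o}nig's lemma and Ramsey's theorem for fixed exponents. By Theorem~\ref{ThmACA}, it can be carried out in $\ACA$.
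\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmProduct}(a)]
Let $d$, $v$ and $\ell$ be the teaching, VC- and Littlestone dimensions of $\cG$. By Theorem~\ref{ThmTruncation}, choose a code $e$ for which the bounds $v$ and $\ell$ are provable. Write $g_m$ for its rows.

Call $m$ \emph{new} if $g_m\neq g_{m'}$ for all $m'<m$. This is a $\Sigma^0_1$ condition. Enumerate the new indices without repetition as a finite or infinite list $m_0=0,m_1,\dots$. The corresponding rows are pairwise distinct. Therefore the condition
\[
\Tdim(\{g_{m_0},\dots,g_{m_N}\})\leq d
\]
is also $\Sigma^0_1$: it asks, for each $a\leq N$, for a set of at most $d$ points on which $g_{m_a}$ differs from every other $g_{m_b}$ with $b\leq N$. Whenever this is verified for some $N$, enumerate $m_0,\dots,m_N$ into a set $W$.

Passing to a subclass does not increase the teaching dimension. So in fact all new indices enter $W$, and $e[W]$ is a code of $\cG$. On the other hand, $\ACA+\Tot(e[W])$ proves that every finite subclass of $\cC_{e[W]}$ lies in one of the verified classes. It also proves the bounds $v$ and $\ell$ for $\cC_{e[W]}\subseteq\cC_e$. By Lemma~\ref{LmmCompact}, it proves $\Tdim(\cC_{e[W]})\leq dv$.
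\end{proof}

\subsection{The Matching Lower Bound}

Let $F$ be $\Sigma^0_2$-sound, $d\geq1$ and $v\geq2$. We construct a class with explicit teaching sets of size $dv$. It also has teaching sets of size $d$, but these exist only because $\beta_F$ is finite.

Let $S_i$ consist of $0,\dots,v$ and of all $\langle k,s\rangle$ such that the relation $k\leq\beta_F(i)$ is first enumerated at stage $s$. These sets are finite and uniformly decidable. Moreover, $\ACA$ proves that $\beta_F(i)<\infty$ whenever $S_i$ is finite.

\begin{definition}\label{DffTight}
For $i\in\IN$ and $1\leq c\leq d$, define the \emph{column} $Q_{i,c}=\{(i,c,s)\mid s\in S_i\}$, ordered by $s$. Call $A\subseteq Q_{i,c}$ \emph{admissible} if $|A|<v$ and some element of $Q_{i,c}$ lies above all elements of $A$. The domain consists of all triples $(i,c,s)$ and one \emph{private point} $p_{i,c,A}$ for each $i$, $c$ and finite set $A$ of triples. The class $\mathcal{T}$ consists of the sets
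\[
b_i=\bigcup_{c=1}^d Q_{i,c}
\qquad\text{and}\qquad
h_{i,c,A}=(b_i\setminus Q_{i,c})\cup A\cup\{p_{i,c,A}\},\quad A\subseteq Q_{i,c}\text{ admissible}.
\]
\end{definition}

\begin{lemma}\label{LmmTight}
The class $\mathcal{T}$ is computable, with $\Tdim(\mathcal{T})=d$, $\VC(\mathcal{T})=v$ and $\Ldim(\mathcal{T})\leq v+2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppProofs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmProduct}(b)]
For $v=1$, take $\{\emptyset,\{1\},\dots,\{d\}\}$ and use $\Tdim_F\geq\Tdim$ together with part (a). For $v\geq2$, take $\mathcal{T}$. By part (a), it remains to exclude a code $e$ of $\mathcal{T}$ for which $F+\Tot(e)$ proves $\Tdim(\cC_e)<dv$. Suppose that $e$ is such a code.

Each member of $\mathcal{T}$ is the only one containing a certain explicit finite set. For $b_i$ this set is $\{(i,c,s)\mid 1\leq c\leq d,\ s<v\}$, and for $h_{i,c,A}$ it is $\{p_{i,c,A}\}$. Let $\theta$ assert $\Tot(e)$ together with the following, for each $b_i$ and each $h_{i,c,A}$ with $A$ admissible: some row contains its explicit set, and every row containing that set equals that member. This is a true $\Pi^0_2$ sentence. The theory $F+\theta$ proves $\mathcal{T}\subseteq\cC_e$, with $\mathcal{T}$ described as in Definition~\ref{DffTight}. So it proves that each $b_i$ has a teaching set in $\mathcal{T}$ of size less than $dv$.

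Reason in $F+\theta$. Let $Z$ be such a teaching set for $b_i$, and assume that $S_i$ is infinite. Then every subset of a column $Q_{i,c}$ of size less than $v$ is admissible. Choose $c$ such that $Z$ contains fewer than $v$ points in total from $Q_{i,c}$ and from the private points $p_{i,c,A}$. Put $A_0=Z\cap Q_{i,c}$.

If $p_{i,c,A_0}\notin Z$, let $A=A_0$. Otherwise $|A_0|\leq v-2$. In that case let $A=A_0\cup\{q\}$, choosing $q$ from the infinite set $Q_{i,c}\setminus Z$ so that $p_{i,c,A}\notin Z$. In both cases $A$ is admissible. The sets $h_{i,c,A}$ and $b_i$ differ exactly on $(Q_{i,c}\setminus A)\cup\{p_{i,c,A}\}$, which is disjoint from $Z$. This contradicts the choice of $Z$.

So $F+\theta$ proves that all $S_i$, and hence all $\beta_F(i)$, are finite. This contradicts Lemma~\ref{LmmBeta}.
\end{proof}

We can now say exactly which restrictions on finite patterns rule out intrinsic undecidability. A \emph{pattern} of a class is a finite matrix $(g_a(x_b))_{a,b}$ formed from its members, with repeated rows and columns allowed.

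\begin{corollary}
Let $F$ be $\Sigma^0_2$-sound, and let $\mathcal{B}$ be any class. For teaching, and likewise for universal online learning, there is an intrinsically undecidable class all of whose patterns occur in $\mathcal{B}$ if and only if $\Ldim(\mathcal{B})=\infty$.
\end{corollary}
\begin{proof}
If $\Ldim(\mathcal{B})<\infty$, then every class whose patterns occur in $\mathcal{B}$ has finite Littlestone dimension, and Theorems~\ref{ThmTruncation} and~\ref{ThmProduct} apply. If $\Ldim(\mathcal{B})=\infty$, then $\mathcal{B}$ has arbitrarily large square patterns with $g_a(x_b)=1$ iff $a\leq b$ \cite{She90,ALMM19}. So it has every pattern of $\cK_F$.
\end{proof}

\section{Provability in Universal Online Learning}\label{SctOnline}

\subsection{Arbitrary Feature Maps}

We now drop all computability requirements on the class and the feature map. Let $F$ be $\Pi^1_1$-sound. Its \emph{proof-theoretic ordinal} $|F|$ is the supremum of the order types of the primitive recursive well-orderings that $F$ proves to be well-founded.

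\begin{theorem}\label{ThmOrdinal}
For universal online learning and any class $\cG\subseteq\{0,1\}^{\IN}$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cG$ embeds into a certifiable class.
\item $\LD(\cG)<|F|$.
\end{enumerate}
If $\cG$ has a code $e$, they are also equivalent to the following.
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item For some true $\Sigma^1_1$ sentence $\chi$, the theory $F+\chi+\Tot(e)$ proves that $\cC_e$ is learnable.
\end{enumerate}
\end{theorem}

Compare this with Proposition~\ref{PrpPiTwo}. Computable feature maps give the same power as true $\Pi^0_2$ axioms, while arbitrary ones give the same power as true $\Sigma^1_1$ axioms. We first bound the dimension of a provably learnable class.

\begin{lemma}\label{LmmBound}
If a code $e$ satisfies (c), then $\LD(\cC_e)<|F|$.
\end{lemma}
\begin{proof}
Consider the tree of finite sequences $(c_1,\dots,c_n)$ that describe a Littlestone tree of $\cC_e$ level by level. Here $c_j$ lists the points $x_z$ with $|z|=j-1$. For each path of length $j$, it also lists a row index and halting computations showing that this row realizes the path. This tree of sequences is primitive recursive.

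The theory $F+\chi+\Tot(e)$ proves that the tree has no infinite branch. By Theorem~\ref{ThmACA}, it proves that the Kleene--Brouwer ordering of the tree is well-founded. As $\chi\wedge\Tot(e)$ is a true $\Sigma^1_1$ sentence, Theorem~\ref{ThmKreisel} shows that this is a well-ordering of type less than $|F|$. Children precede their parents in this ordering, so the root has rank less than $|F|$.

Each node $(c_1,\dots,c_n)$ divides $\cC_e$ into $2^n$ subclasses, one for each path. We claim that if all of them have $\LD\geq\alpha$, then the node has rank at least $\alpha$. This follows by induction on $\alpha$. In the successor step, choose in each subclass a point as in the definition of $\LD$; these points yield a child to which the induction hypothesis applies. For the root, the claim gives $\LD(\cC_e)<|F|$.
\end{proof}

For the converse, we attach a universal class to each well-ordering. We write $\tau\sqsubseteq\sigma$ if $\tau$ is a prefix of $\sigma$, and $\tau^-$ for $\tau$ without its last entry.

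\begin{definition}
For a primitive recursive linear order $\prec$, let $T_\prec$ be the tree of all finite sequences $((y_1,a_1),\dots,(y_k,a_k))$ in which the $y_j$ are binary strings and $a_1\succ\dots\succ a_k$. For $\sigma\in T_\prec$ and a finite set $A$ of finite sequences, let
\[
u_\sigma(A):=|\{\tau\in A\mid\tau\sqsubseteq\sigma\}|\bmod 2 .
\]
Let $\mathcal{U}_\prec:=\{u_\sigma\mid\sigma\in T_\prec\}$, with the sets $A$ as instances.
\end{definition}

This definition provides a primitive recursive code of $\mathcal{U}_\prec$.

\begin{lemma}\label{LmmUniversalLearnable}
The system $\ACA$ proves that if $\prec$ is well-founded, then $\mathcal{U}_\prec$ has no infinite Littlestone tree.
\end{lemma}
\begin{proof}
Suppose that $(A_z)_z$ is an infinite Littlestone tree. Say that a path is \emph{realized above} $\tau\in T_\prec$ if some $u_\sigma$ with $\sigma\sqsupseteq\tau$ realizes it. Call $(z,\tau)$ \emph{good} if every path extending $z$ is realized above $\tau$. The pair of empty sequences is good.

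Let $(z,\tau)$ be good. Let $\tau_1,\dots,\tau_r$ be the children of $\tau$ that are prefixes of elements of $A_z$. If $\sigma\sqsupseteq\tau$ extends none of them, then $u_\sigma(A_z)=u_\tau(A_z)$. Let $z^{(0)}$ be $z$ followed by the label $1-u_\tau(A_z)$. Then every path extending $z^{(0)}$ is realized above one of $\tau_1,\dots,\tau_r$.

For $j=1,\dots,r$ in turn, if $(z^{(j-1)},\tau_j)$ is not good, choose $z^{(j)}\sqsupseteq z^{(j-1)}$ that is not realized above $\tau_j$. If this succeeded for all $j$, then $z^{(r)}$ would be realized above none of the $\tau_j$. So some $(z^{(j-1)},\tau_j)$ is good.

Goodness is arithmetical in the Littlestone tree. Hence $\ACA$ can iterate this step, always taking the least suitable pair. This produces an infinite branch of $T_\prec$, and so an infinite $\prec$-descending sequence.
\end{proof}

\begin{lemma}\label{LmmUniversalEmbedding}
If $\prec$ is a well-ordering of type greater than $\LD(\cG)$, then $\cG$ embeds into $\mathcal{U}_\prec$.
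\end{lemma}
\begin{proof}
For a binary string $y$, let $\cG_y$ be the set of $g\in\cG$ that begin with $y$. We only consider strings with $\cG_y\neq\emptyset$. Call a nonempty string $w$ a \emph{drop} if $\LD(\cG_w)<\LD(\cG_{w^-})$, and let $a_w$ be the element of $\prec$ at position $\LD(\cG_w)$. Let $\sigma_y$ list the pairs $(w,a_w)$ for all drops $w\sqsubseteq y$, by increasing length. Then $\sigma_y\in T_\prec$. Any $g\in\cG$ has only finitely many drops among its prefixes, and we write $\sigma_g\in T_\prec$ for the corresponding list.

The map $y\mapsto\sigma_y$ is injective on strings of a fixed length. Indeed, let $w$ be the longest common prefix of two such strings. By the definition of $\LD$, at least one of $w0$ and $w1$ is a drop. It occurs in exactly one of the two lists.

Fix $n$, and let $P$ be the finite set of all prefixes of the lists $\sigma_y$ with $|y|=n+1$. Define $\lambda:P\to\{0,1\}$ by letting $\lambda(\sigma_y)$ be the last bit of $y$ for these $y$, and $\lambda=0$ elsewhere. This is well defined by injectivity. Set
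\[
\phi(n):=\{\tau\in P\mid\lambda(\tau)\neq\lambda(\tau^-)\},
\]
where $\lambda(\tau^-)$ is read as $0$ for the empty sequence $\tau$.

Let $g\in\cG$ and $y=g(0)\dots g(n)$. The prefixes of $\sigma_g$ that lie in $P$ are exactly the prefixes of $\sigma_y$, since longer ones mention a string of length greater than $n+1$. So $u_{\sigma_g}(\phi(n))$ is the parity of the number of changes of $\lambda$ along $\sigma_y$. This parity is $\lambda(\sigma_y)=g(n)$. Hence $g=u_{\sigma_g}\circ\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmOrdinal}]
A certified code satisfies (c) with a trivial $\chi$. So Lemma~\ref{LmmBound} and monotonicity of $\LD$ under embeddings give (a)$\Rightarrow$(b).

If (b) holds, then $F$ proves the well-foundedness of some primitive recursive well-ordering $\prec$ of type greater than $\LD(\cG)$. Lemmas~\ref{LmmUniversalLearnable} and~\ref{LmmUniversalEmbedding} then give (a).

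Now let $\cG=\cC_e$. The implication (c)$\Rightarrow$(b) is Lemma~\ref{LmmBound}. If $\cG$ embeds into $\cC_{e'}$ with $e'$ certified, then (c) holds with
\[
\chi=\Tot(e')\wedge\exists\phi\,\forall m\,\exists m'\,\forall n\ \bigl(G_e(m,n)=G_{e'}(m',\phi(n))\bigr).\qedhere
\]
\end{proof}

\begin{remark}
Since $\LD(\cK_F)=\omega<|F|$, the class $\cK_F$ does embed into a certifiable class. By Theorem~\ref{ThmMain}, every feature map that achieves this is uncomputable.
\end{remark}

\subsection{Minor-Closed Properties of Planar Graphs}

Let the instances be the finite planar graphs. Let $\cM$ be the class of all sets of planar graphs that are closed under taking minors. For example, it contains the set of forests and the set of outerplanar graphs. The proof-theoretic ordinal of $\PCA$ is Buchholz's ordinal $\psi_0(\Omega_\omega)$.

\begin{theorem}\label{ThmMinors}
The class $\cM$ is computable and universally online learnable, and
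\[
\LD(\cM)=\psi_0(\Omega_\omega).
\]
Consequently, $\cM$ does not embed, by any feature map, into a class that is certifiable for universal online learning in $\PCA$.
\end{theorem}
\begin{proof}
We use the facts in Theorem~\ref{ThmGraphs} and take $F=\PCA$. For a finite set $\mathcal{O}$ of planar graphs, let $g_{\mathcal{O}}$ be the set of planar graphs with no minor in $\mathcal{O}$. By fact (i), every member of $\cM$ has this form. This gives a primitive recursive code $e$ of $\cM$.

\emph{Learnability.} Suppose that $(x_z)_z$ is an infinite Littlestone tree. For $i<j$, a member realizing the path $0^j1$ contains $x_{0^j}$ and omits $x_{0^i}$. So $x_{0^i}$ is not a minor of $x_{0^j}$. Thus $(x_{0^j})_j$ is a bad sequence, contrary to fact (i).

\emph{Lower bound.} In $\ACA$, suppose that there is a bad sequence of planar graphs. Its terms are pairwise non-isomorphic. So it has a subsequence $H_0,H_1,\dots$ along which the total number of vertices and edges strictly increases. No term of this subsequence is a minor of another. For finite $\mathcal{O}\subseteq\{H_0,H_1,\dots\}$, we therefore have $g_{\mathcal{O}}(H_j)=0$ iff $H_j\in\mathcal{O}$. Hence $x_z=H_{|z|}$ defines an infinite Littlestone tree of $\cC_e$.

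If $\LD(\cM)<|F|$, then by Theorem~\ref{ThmOrdinal} there is a true $\Sigma^1_1$ sentence $\chi$ such that $F+\chi$ proves that $\cC_e$ has no such tree. It then proves that there is no bad sequence of planar graphs. By fact (ii), it proves the well-foundedness of an ordering of type $|F|$. This contradicts Theorem~\ref{ThmKreisel}.

\emph{Upper bound.} Let $\cM_k$ consist of the members of $\cM$ that contain only graphs of tree-width at most $k$. Intersecting each $g_{\mathcal{O}}$ with the set of these graphs gives a code of $\cM_k$. Every point of a Littlestone tree lies in some member of the class. So the learnability argument above turns an infinite Littlestone tree of $\cM_k$ into a bad sequence of tree-width at most $k$. By fact (iii), $\cM_k$ is certifiable, and so $\LD(\cM_k)<|F|$.

For each planar graph $H$, fact (iv) gives a $k$ with $\cM_{H,0}\subseteq\cM_k$. Hence $\LD(\cM_{H,0})<|F|$ for all $H$, which excludes $\LD(\cM)\geq|F|+1$.

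The last assertion follows from Theorem~\ref{ThmOrdinal}.
\end{proof}

\section{Conclusion and Open Questions}\label{SctConclusion}

The four models of \cite{Car21} behave alike for a fixed program, but they differ once the program may be chosen. In PAC classification and uniform online learning, insisting on a proof excludes no learnable computable class. In teaching and universal online learning, it excludes even some classes of thresholds. For teaching at finite Littlestone dimension, the worst-case cost of a proof is exactly a factor of the VC-dimension. For universal online learning with arbitrary feature maps, the limit is exactly the proof-theoretic ordinal.

We close with some questions.
\begin{itemize}
\item Our examples for teaching are built from $F$. Is there a class from ordinary mathematics that is intrinsically undecidable for teaching in Peano arithmetic?
\item Learnability at a linear universal rate is characterized by the absence of infinite VCL trees \cite{BHM21}. Does Theorem~\ref{ThmOrdinal} have an analogue for this criterion? This would require a counterpart of the universal classes $\mathcal{U}_\prec$.
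\item What is the ordinal Littlestone dimension of the minor-closed properties of all finite graphs? Theorem~\ref{ThmMinors} gives the lower bound $\psi_0(\Omega_\omega)$.
\end{itemize}

\appendix
\section{Proofs}\label{AppProofs}

\begin{proof}[Proof of Corollary~\ref{CrlRenaming}]
Adding $*$ to a teaching set for $g\in\cK_F$ gives one for $g\cup\{*\}$, and $\{*,n,n+1\}$ is a teaching set for $\{n,n+1\}$. So $\Tdim(\cK_F^+)\leq3$.

Neither of the two parts of $\cK_F^+$ has an infinite Littlestone tree. If their union had one, then some finite path would not be realized by the first part. The subtree at the end of that path would be an infinite Littlestone tree of the second part. So $\cK_F^+$ is universally online learnable.

Let $\cK_F^+=\cC_e\circ\pi$ for a code $e$ and a bijection $\pi:\IN\cup\{*\}\to\IN$. Then $\pi(n+1)$ is the unique point outside $\{\pi(0),\dots,\pi(n)\}$ that lies together with $\pi(n)$ in a row omitting $\pi(*)$. It can be found by search. With $\pi(*)$ and $\pi(0)$ as constants, $\pi$ is therefore computable. Its restriction to $\IN$ embeds $\cK_F$ into $\cC_e$. By Theorem~\ref{ThmMain}, $e$ is not certified for universal online learning.

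Suppose that $e$ is certified for teaching. Fix $m_0$ with $G_e(m_0,\pi(*))=1$. Define $G_{e'}(m,n)=G_e(m',\pi(n))$, where $m'=m$ if $G_e(m,\pi(*))=1$ and $m'=m_0$ otherwise. Then $e'$ is a code of $\cK_F$. Let $\theta$ be the true $\Pi^0_2$ sentence saying that $G_e$ is total and $\pi$ is a total bijection. The theory $F+\theta$ proves that $\cC_{e'}$ arises from $\cC_e$ by passing to a subclass, deleting a point on which this subclass is constant, and renaming. None of these steps increases the teaching dimension. By Lemma~\ref{LmmAxioms}, $\cK_F$ is certifiable for teaching, contrary to Theorem~\ref{ThmMain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LmmTight}]
Admissibility is r.e., and membership in $b_i$ and $h_{i,c,A}$ is uniformly decidable. So $\mathcal{T}$ is computable. We call $i$ the \emph{index} of $b_i$ and of $h_{i,c,A}$. Members with different indices are disjoint.

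\emph{Teaching dimension.} The private point of $h_{i,c,A}$ is a teaching set for it. The largest elements of the $d$ columns $Q_{i,c}$ form a teaching set for $b_i$, because no admissible set contains the largest element of its column. Fewer points do not suffice, since the $d$ members $h_{i,c,\emptyset}$ differ from $b_i$ on pairwise disjoint sets.

\emph{VC-dimension.} The set $\{(i,1,s)\mid s<v\}$ is shattered. Its proper subsets are admissible because $v\in S_i$, and $b_i$ contains all of it.

Suppose that a set $Z$ of size $v+1\geq3$ is shattered. It contains no private point, since each of those lies in at most one member. It is contained in some member, and hence in some $b_i$. If $Z$ lies in one column, then every trace on $Z$ other than $Z$ itself has size less than $v$. So no subset of size $v$ is a trace. If $Z$ contains points $x,y$ from different columns, take a third point $z\in Z$. A member containing $z$ has index $i$, so it omits points of at most one column $Q_{i,c}$. Hence $\{z\}$ is not a trace. Both cases are impossible.

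\emph{Littlestone dimension.} We give a learner that makes at most $v+2$ mistakes, which bounds $\Ldim$ by \cite{Lit88}. A positively labelled private point identifies the target, so the learner makes no mistake after seeing one. Until then, it proceeds as follows. It predicts $0$ until its first mistake, which reveals the index $i$. It then predicts according to $b_i$ until its second mistake, which reveals the column $c$. From then on it predicts according to $b_i\setminus Q_{i,c}$ together with the positive points seen so far. Each further mistake reveals a new element of $A\cup\{p_{i,c,A}\}$, a set of size at most $v$.
\end{proof}

\section{Results from Logic and Graph Theory}\label{AppLogic}

In the \emph{Kleene--Brouwer ordering} of a tree of finite sequences of natural numbers, $\sigma$ precedes $\tau$ if $\sigma$ properly extends $\tau$ or is smaller at the first position where they differ.

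\begin{theorem}[{\cite[Sections III.7 and V.1]{Sim09}}]\label{ThmACA}
The system $\ACA$ proves K\H{o}nig's lemma and, for each fixed exponent, the infinite Ramsey theorem with finitely many colors. It also proves that a tree has no infinite branch iff its Kleene--Brouwer ordering is well-founded.
\end{theorem}

\begin{theorem}[{Kreisel; see \cite[Theorem 1.2 and Lemma 2.3]{Wal22}}]\label{ThmKreisel}
Let $F$ be an r.e.\ $\Pi^1_1$-sound extension of $\ACA$, and let $\chi$ be a true $\Sigma^1_1$ sentence. Then $F+\chi$ is $\Pi^1_1$-sound and $|F+\chi|=|F|$.
\end{theorem}

Adding a top element to an ordering preserves provable well-foundedness. So every primitive recursive linear order that $F+\chi$ proves to be well-founded has type strictly less than $|F|$.

An infinite sequence $H_0,H_1,\dots$ of finite graphs is \emph{bad} if there are no $i<j$ such that $H_i$ is a minor of $H_j$. We follow the conventions on graphs in \cite{KR19}.

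\begin{theorem}\label{ThmGraphs}
\begin{enumerate}[(i)]
\item There is no bad sequence of planar graphs \cite{RS86,RS90}.
\item Over $\ACA$, statement (i) implies the well-foundedness of a primitive recursive ordering of type $\psi_0(\Omega_\omega)=|\PCA|$ \cite{Sim85,FRS87}; see \cite[Theorem 5 and Section 4]{KR19}.
\item For each fixed $k$, the system $\PCA$ proves that there is no bad sequence of graphs of tree-width at most $k$ \cite{FRS87}; see \cite[Section 2]{KR19}.
\item For every planar graph $H$ there is a $k$ such that all graphs without an $H$-minor have tree-width at most $k$ \cite{RS86}.
\end{enumerate}
\end{theorem}

\end{document}
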